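# The Two Logarithms in the Gap-Dependent Regret of Stochastic Linear Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear bandits with changing action sets and gap $\delta$, the standard regret bounds grow like $\log^2T/\delta$, although a multi-armed bandit needs only $\log T/\delta$. We determine when the second logarithm is necessary. We use the grouped model of Hamidi and Bayati, with $k$ groups of dimension $d$, actions and parameter blocks of norm at most one, and 1-sub-Gaussian noise. Put $L=\log(1/\delta)$ and $H=\log(T\delta^2)$.

(1) If $kd\ge2$, $\delta\le1/72$ and $T\delta^2\ge C(kdL)^3$, the minimax regret over adversarial action sets with gap $\delta$ is $\Theta(kdL(d+H)/\delta)$, with universal constants. In particular, when $\delta=T^{-\beta}$ with $0<\beta<1/2$, every policy has worst-case regret $\Omega(\log^2T/\delta)$, already with two actions in the plane.

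(2) If the action sets are i.i.d., regret $O(kd(d+\log k)\log T/\delta)$ is attainable without any diversity condition.

(3) Suppose only rounds with regret at least $\delta$ are charged, and action sets are arbitrary. For fixed $k,d$ with $kd\ge2$, the minimax value is then $(1+o(1))(kd-1)LH/\delta$ as $\delta\to0$ and $H/\log L\to\infty$.

## 1 Introduction

In a stochastic linear bandit, a policy is shown a set of vectors in each of $T$ rounds, picks one, and receives a noisy linear function of it. If every suboptimal action loses at least $\delta$, the regret can be far below $\sqrt T$. For multi-armed bandits it scales as $\log T/\delta$ [LR85]. The classical bounds for optimistic linear bandit policies carry at least one more logarithm [DHK08, AYPS11].

Hamidi and Bayati [HB20] prove a bound of this kind for a whole family of policies. They allow changing action sets, and a gap that is present only with probability $q$. For OFUL with $k$ groups of dimension $d$, their Eq. (9) gives regret at most
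$$O\!\left(\frac{kd^2\log(kT)\log T}{\delta}\right)+T\delta(1-q).\tag{1}$$
One logarithm comes from the confidence radius and the other from the elliptical potential lemma. We ask whether the two have to multiply, and more generally how small the first term of (1) can be made.

One line of work removes the horizon from high-probability bounds, at the price of logarithmic factors in $d/\delta$ and in the failure probability [HZG21, ZHFG23]. Another obtains smaller regret from extra structure, such as a fixed finite action set [LS17] or diverse contexts [PTR+21]. Song and Zhou [SZ22] prove a $\log^2T$ lower bound for LinUCB, in a setting where a different policy attains $\log T$.

As for lower bounds that apply to every policy, fixed action sets give order $d\log T/\delta$ [LR85] and order $d^2/\delta$ [QO26]. Foster et al. [FRSX21] relate gap-dependent regret to different complexity measures for stochastic and adversarial contexts. The closest work is that of Li, Wang and Zhou [LWZ19], who use geometrically growing actions to prove a lower bound of order $d\sqrt{T\log T}$. We borrow that device. Their instances have gaps near $T^{-1/2}$, where the confidence logarithm disappears. To our knowledge, no lower bound for all policies has contained the product of the two logarithms.

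Write $L=\log(1/\delta)$ and $H=\log(T\delta^2)$. Under the normalization of §2, our contributions are the following.

1. For adaptively chosen action sets, we replace the first term of (1) by $O(kdL(d+\log(e+kT\delta^2))/\delta)$. The policy does not know $\delta$ (Theorem 1).

2. We prove a matching lower bound for $q=1$, when $kd\ge2$, $\delta\le1/72$ and $T\delta^2\ge C(kdL)^3$. Its action sets are fixed in advance (Theorem 4). In this range, for $\delta=T^{-\beta}$ with fixed $\beta\in(0,1/2)$, the bound (1) can be improved by a factor of order $\min\{d,\log T\}$ and no more.

3. For i.i.d. action sets, we replace the first term of (1) by $O(kd(d+\log k)\log T/\delta)$ (Theorem 2). The stochastic and adversarial settings, which (1) treats alike, therefore have different minimax rates.

4. The proof of (1) controls the regret from rounds that lose at least $\delta$. For fixed $k,d$ with $kd\ge2$, we show that the minimax value of this quantity is asymptotic to $(kd-1)LH/\delta$ as $\delta\to0$ and $H/\log L\to\infty$ (Theorem 3).

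The second logarithm is thus $\log(1/\delta)$, and for a fixed gap the growth in $T$ remains logarithmic. We do not claim that our policies are computationally efficient, or that item 3 is optimal in $k$ and $d$.

**Organization.** §2 fixes the model. §3 introduces a multi-phase algorithm, and §4 applies it to adversarial and stochastic action sets. §5 refines it to obtain the exact constant. §6 proves the lower bounds.

## 2 Setting and notations

We write $[n]=\{1,\dots,n\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. The letters $c,C$ denote positive universal constants that may change from line to line.

The coordinates of $\mathbb R^{kd}$ are split into $k$ groups of size $d$. The unknown parameter $\theta$ has blocks $\theta_{(1)},\dots,\theta_{(k)}$, each of norm at most one. An action has norm at most one and is supported on a single group. The case $k=1$ is the ordinary linear bandit.

In round $t$ the policy sees a nonempty compact set $\mathcal X_t$ of actions, chooses $X_t\in\mathcal X_t$, and observes $r_t=\langle X_t,\theta\rangle+\varepsilon_t$. The noise $\varepsilon_t$ is centered, 1-sub-Gaussian, and independent of everything that precedes it. The horizon $T\ge2$ is known. Unspecified choices are made by a fixed measurable rule.

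Let $D_t=\max_{x\in\mathcal X_t}\langle x-X_t,\theta\rangle$, and define
$$\operatorname{Regret}=\mathbb E\sum_{t=1}^TD_t,\qquad \operatorname{Regret}_\delta=\mathbb E\sum_{t=1}^TD_t\,\mathbb I(D_t\ge\delta).$$
The second quantity is a lenient regret in the sense of [MM21]. Up to failure events, it is the forced-sampling cost in the proof of [HB20, Theorem 2].

### 2.1 Action sets

The action sets are *adversarial* if $\mathcal X_t$ may depend on $\theta$ and on the entire past. They are *stochastic* if they are i.i.d., from an arbitrary unknown law, and independent of the noise. We write $\mathcal X^z$ for the set of actions in $\mathcal X$ whose regret is at most $z$.

**Definition 1** (Gapped problem, after [HB20]). A problem is $(\delta,q)$-gapped if, in each round, with probability at least $q$ no extremal point of $\mathcal X_t$ has regret in $(0,\delta)$. For $q=1$ we say $\delta$-gapped.

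Our policies first replace $\mathcal X_t$ by the closure of its set of extremal points. On a $(\delta,q)$-gapped problem they therefore satisfy
$$\operatorname{Regret}\le\operatorname{Regret}_\delta+T\delta(1-q).\tag{2}$$
We state all upper bounds for $\operatorname{Regret}_\delta$, where no gap assumption is needed.

## 3 Multi-phase bandit algorithm

The Two-phase Bandit algorithm of [HB20] either takes a forced sample or discards clearly suboptimal actions. We repeat this step at the precisions $z_\ell=2^{1-\ell}$, keeping separate data at each level as in [Aue02]. Level $\ell$ has an estimate $\hat\theta_\ell$ and a width function $w_\ell$, both specified in §4.

**Algorithm 1** (Multi-phase Bandit with $\ell^*$ levels). In round $t$:

1. Set $S_{-1}=S_0=\mathcal X_t$.
2. For $\ell=0,\dots,\ell^*-1$:
   - If some $x\in S_{\ell-1}$ has $w_\ell(x)>z_\ell/16$, play it, feed the observation to level $\ell$ only, and end the round.
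   - Otherwise set $S_{\ell+1}=\{x\in S_\ell:\max_{x'\in S_\ell}\langle x'-x,\hat\theta_\ell\rangle\le 3z_\ell/8\}$.
3. Play any action in $S_{\ell^*}$.

The width is checked on $S_{\ell-1}$ rather than on $S_\ell$. This will matter in §4.2.

**Definition 2** (Stopping level). Level $\ell$ *errs* in round $t$ if it is reached, takes no sample, and $|\langle x,\hat\theta_\ell-\theta\rangle|>z_\ell/16$ for some $x\in\mathcal X_t^{z_\ell}$. For the analysis, a round *stops* at the first level that takes a sample or errs. Let $Q_\ell$ and $E_\ell$ count the rounds that stop at level $\ell$ in these two ways.

**Lemma 1.** If round $t$ has not stopped below level $\ell$, then
$$\mathcal X_t^{z_{j+1}}\subseteq S_j\subseteq\mathcal X_t^{z_j}\qquad(-1\le j\le\ell).\tag{3}$$
A round that stops at level $\ell$ has $D_t\le2z_\ell$, and a round that does not stop has $D_t\le z_{\ell^*}$. Hence, for $\ell^*=\lceil\log_2(4T)\rceil$,
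$$\operatorname{Regret}_\delta\le1+\sum_{\ell<\ell^*:\ z_\ell\ge\delta/2}2z_\ell\,\mathbb E[Q_\ell+E_\ell].\tag{4}$$

*Proof.* All regrets are at most 2, so (3) holds for $j\le0$. Suppose it holds for some $0\le j<\ell$. Then $S_j$ contains an optimal action. Since level $j$ does not err, the estimated regret of each $x\in S_j$ is within $z_j/8$ of its true regret. So $S_{j+1}$ contains all actions of regret at most $z_j/4$ and none of regret above $z_j/2$. This proves (3).

A round that stops at level $\ell$ plays from $S_{\ell-1}$, and one that does not stop plays from $S_{\ell^*}$. The remaining claims follow. ∎

## 4 Examples

Throughout this section $\ell^*=\lceil\log_2(4T)\rceil$.

### 4.1 Adversarial action sets

The squared confidence radius of OFUL contains a log-determinant of order $d\log T$. We avoid this term by discounting the design matrix whenever its determinant has grown by a prescribed factor. Discounting is familiar from nonstationary bandits [RVC19], and determinant-triggered epochs from [AYPS11].

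**Definition 3** (Restarted estimator). Let $\theta\in\mathbb R^n$ satisfy $\|\theta\|\le s$, where $s\ge1$. Fix $a\in(0,1/2]$, $K\ge4n\log(1/a)$ and $h\ge1$. Put
$$\rho=\frac{\sqrt{K+1+2h}}{1-a},\qquad\lambda=(a\rho/s)^2,\qquad w(x)=\rho\|x\|_{V^{-1}}.$$
Start from $\hat\theta=0$ and $V=\lambda I$. When fed $(X,r)$, set $\alpha=\min\{1,\|X\|_{V^{-1}}^{-2}\}$ and update, in this order,
$$V\leftarrow V+\alpha XX^\top,\qquad\hat\theta\leftarrow\hat\theta+\alpha V^{-1}X(r-\langle X,\hat\theta\rangle).$$
If $\log\det V$ has now grown by at least $K$ since the current epoch began, replace $V$ by $a^2V$ and begin a new epoch.

**Lemma 2.** Suppose the estimator is fed only actions with $\|X\|\le1$ and $w(X)>\omega$, where $\omega\in(0,1]$. The actions may be chosen adaptively. Put $\Lambda=\log(s/(a\omega))$.

(a) There are at most $36n\rho^2\Lambda/\omega^2$ feeds and at most $\bar\nu=1+18n\Lambda/K$ epochs.

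(b) For $0<u\le h$, with probability at least $1-\bar\nu e^{-u}$, at all times
$$\|\hat\theta-\theta\|_V\le a\rho+\sqrt{K+1+2u}\le\rho.$$

We call the estimator *valid* if $\|\hat\theta-\theta\|_V\le\rho$ at all times. In that case $|\langle x,\hat\theta-\theta\rangle|\le w(x)$ for every $x$.

*Proof.* (a) A feed multiplies $\det V$ by a factor in $[1+\omega^2/\rho^2,\,2]$. After $N$ feeds and $\nu$ restarts, let $G$ be the total increase of $\log\det V$ due to feeds. Then
$$G\ge\nu K\qquad\text{and}\qquad G\ge N\omega^2/(2\rho^2).$$
The restarts subtract $2\nu n\log(1/a)\le G/2$. Since $\operatorname{tr}V\le n\lambda+N$,
$$\frac G2\le n\log\Big(1+\frac N{n\lambda}\Big)\le n\log\Big(1+A\frac Gn\Big),\qquad A=\frac{2s^2}{a^2\omega^2}\ge8.$$
For $y=G/n$ this gives $y\le2\log A+2\log(1+y)\le2\log A+y/2+2$. Thus $y\le6\log A\le18\Lambda$, which proves both counts.

(b) In an epoch that starts from $(\hat\theta_0,V_0)$ we have
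$$V(\hat\theta-\theta)=V_0(\hat\theta_0-\theta)+\sum\alpha X\varepsilon,$$
where the sum runs over the feeds of that epoch. Also $\log(\det V/\det V_0)\le K+\log2$. Apply Lemma 3 conditionally on the start of the epoch, with covariates $\sqrt\alpha X$ and noise $\sqrt\alpha\,\varepsilon$. With probability at least $1-e^{-u}$, throughout the epoch,
$$\|\hat\theta-\theta\|_V\le\|\hat\theta_0-\theta\|_{V_0}+\sqrt{K+1+2u}.$$
The first epoch starts with error at most $a\rho$, and a restart turns an error of at most $\rho$ into one of at most $a\rho$. Induction and a union bound over epochs complete the proof. ∎

Give level $\ell$ one restarted estimator for each group, with
$$n=d,\qquad s=1,\qquad a=\tfrac12,\qquad K=3d,\qquad h=h_\ell=\log(e+kTz_\ell^2).$$

**Theorem 1.** For adversarial action sets, this version of Algorithm 1 satisfies, for every $\delta\in(0,1/2]$,
$$\operatorname{Regret}_\delta\le C\,\frac{kd\,\log(1/\delta)\,\big(d+\log(e+kT\delta^2)\big)}{\delta}.$$

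*Proof.* Lemma 2(a) with $\omega=z_\ell/16$ gives
$$Q_\ell\le Ckd(d+h_\ell)(\ell+1)/z_\ell^2.$$
If the $k$ estimators of level $\ell$ are valid, no round stops there by an error. Indeed, by (3), the widths have been checked on $S_{\ell-1}\supseteq\mathcal X_t^{z_\ell}$. By Lemma 2(b),
$$\mathbb EE_\ell\le CTk(\ell+1)e^{-h_\ell}\le C(\ell+1)/z_\ell^2.$$
For $y\in(0,1]$ and $z_\ell\ge y$ we have $h_\ell\le\log(e+kTy^2)+2\log(z_\ell/y)$. Summing over the geometric scales gives
$$\sum_{\ell:\ z_\ell\ge y}2z_\ell\,\mathbb E[Q_\ell+E_\ell]\le C\,\frac{kd}{y}\log\frac2y\,\big(d+\log(e+kTy^2)\big).\tag{5}$$
Take $y=\delta/2$ and use (4). ∎

### 4.2 Stochastic action sets

For i.i.d. action sets, a decision needs high confidence only if it comes up often. We use a radius that does not grow with $T$, and let the sampling rule forget old data while the regression keeps all of it. Frequent decisions are then sampled again in each epoch, so their confidence increases over time.

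Epoch $m\ge0$ consists of the rounds $2^m\le t<2^{m+1}$. Each level keeps two block-diagonal matrices $V$ and $W$, both initially $I$. A feed adds $XX^\top$ to both. At the end of each epoch $W$ is halved and $V$ is left unchanged. The level uses
$$\hat\theta_\ell=V^{-1}\sum Xr,\qquad w_\ell(x)=\rho\|x\|_{W^{-1}},\qquad\rho^2=16\big(d+\log(16k)\big),$$
where the sum runs over its feeds.

**Theorem 2.** For stochastic action sets, this version of Algorithm 1 satisfies, for every $\delta\in(0,1]$,
$$\operatorname{Regret}_\delta\le C\,\frac{kd\,(d+\log k)\log T}{\delta}.$$

*Proof.* Fix $\ell$ and put $\tau=(z_\ell/16)^2/\rho^2$.

*Counting samples.* A feed multiplies $\det W$ by at least $1+\tau$. Each of the at most $\log_2T$ halvings divides it by $2^{kd}$. Since $\det W\le(1+T)^{kd}$,
$$Q_\ell\le\bar Q_\ell:=4kd\log(1+T)/\tau.$$
Note that $\bar Q_\ell=4^\ell\bar Q_0\ge1$.

*Independence.* Draw an independent copy $\varepsilon_{t,j}$ of $\varepsilon_t$ for each level $j$, and use it when round $t$ is fed to level $j$. This does not change the law of the process. Let $\mathcal G$ be generated by all the action sets and all $\varepsilon_{t,j}$ with $j<\ell$. By induction on the level, $\mathcal G$ determines the states of the lower levels, and also the times and actions fed to level $\ell$. Given $\mathcal G$, level $\ell$ therefore performs fixed-design regression.

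*The probability of an error.* Say that a matrix $W$ *covers* $\mathcal X$ if $xx^\top\preceq\tau W$ for all $x\in\mathcal X^{z_\ell}$. Let $W^{(j)}$ be the matrix at the end of epoch $j$, before halving. Let $W_t,V_t$ be the matrices at the start of a round $t$ in epoch $m$. Then
$$W_t+\sum_{j<m}W^{(j)}\preceq2V_t,\tag{6}$$
because each summand of $V_t$ appears on the left with coefficients $1,\frac12,\frac14,\dots$.

Let $J$ be the last epoch $j<m$ for which $W^{(j)}$ does not cover $\mathcal X_t$, with $J=-1$ if there is none. Suppose round $t$ stops by an error at level $\ell$. By (3), $W_t$ covers $\mathcal X_t$. So at least $m-J$ of the matrices on the left of (6) cover $\mathcal X_t$, and
$$\|x\|^2_{V_t^{-1}}\le\frac{2\tau}{m-J}\qquad(x\in\mathcal X_t^{z_\ell}).$$
An error means $|\langle x,\hat\theta_\ell-\theta\rangle|>\rho\sqrt\tau$ for one of these actions. Hence some block of $\hat\theta_\ell-\theta$ has squared $V_t$-norm above $\rho^2(m-J)/2$. Since $J$ is $\mathcal G$-measurable, Lemma 4 bounds the conditional probability of this event by
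$$ke^d\exp\big(-\rho^2(m-J)/16\big)\le16^{-(m-J)}.$$
Let $p_j$ be the probability that $W^{(j)}$ does not cover an independent action set. The probability that round $t$ stops by an error at level $\ell$ is then at most
$$16^{-(m+1)}+\sum_{j<m}16^{-(m-j)}p_j.\tag{7}$$

*Charging errors to samples.* Let $U_j$ count the rounds $t'$ of epoch $j$ in which $W_{t'}$ does not cover $\mathcal X_{t'}$. For a completed epoch, $W_{t'}\preceq W^{(j)}$ and $\mathcal X_{t'}$ is independent of $W_{t'}$. Hence $\mathbb EU_j\ge2^jp_j$.

By (3), every round counted by $U_j$ either stops below level $\ell$ or stops by a sample at level $\ell$. Summing (7) over rounds gives
$$\mathbb EE_\ell\le\frac1{14}+\frac17\sum_j\mathbb EU_j\le\frac1{14}+\frac17\Big(\bar Q_\ell+\sum_{j<\ell}(\bar Q_j+\mathbb EE_j)\Big).$$
Since $\sum_{j<\ell}\bar Q_j\le\bar Q_\ell/3$, induction on $\ell$ gives $\mathbb EE_\ell\le\bar Q_\ell$. Substituting in (4) proves the theorem. ∎

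## 5 The exact constant

Let $\mathcal R(\delta,T)$ be the minimax value of $\operatorname{Regret}_\delta$ over all problems with adversarial action sets, gapped or not. Here the policy may depend on $\delta$.

**Theorem 3.** Fix $k,d$ with $kd\ge2$. If $\delta\to0$ and $H/\log L\to\infty$, then
$$\mathcal R(\delta,T)=(1+o(1))\,\frac{(kd-1)LH}{\delta}.$$

**Remark 1.** We do not claim this constant for the smaller class of $\delta$-gapped problems. There a policy can also exclude parameters that would have violated the gap in an earlier round.

*Proof.* The lower bound is proved in §6.1. For the upper bound, put $n=kd$ and fix $\eta\in(0,1/25]$. We take the limit with $\eta$ fixed and then let $\eta\to0$. Constants in $O(\eta)$ depend only on $k$ and $d$. We may assume $\theta\ne0$.

*The policy.* Run Algorithm 1 with the estimators of §4.1, but let $\ell^*$ be the least $\ell$ with $z_\ell\le\delta/\eta$. By (5), the rounds that stop cost $O(\eta)LH/\delta$ in expectation. Call the other rounds *clean*. In a clean round, $S=S_{\ell^*}$ contains an optimal action, and all its actions have regret at most $\delta/\eta$.

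To choose from $S$, use two more restarted estimators on $\mathbb R^n$, both with $s=\sqrt k$, $a=\eta$ and $K=n\eta^{-3}$. The *pilot* has $h=h_0:=\sqrt{H\log L}$. The *main* estimator has $h=H$, and $\hat\theta,V,w,\rho,\lambda$ below refer to it. Apply the first rule that plays an action.

1. If an action of $S$ has pilot width above $\eta\delta$, play it and feed the pilot. Otherwise let $\hat x\in S$ maximize the pilot's estimated reward.
2. If $w(\hat x)>\eta\delta$, play $\hat x$ and feed the main estimator.
3. Call $x\in S$ a *challenger* if $\langle x-\hat x,\hat\theta\rangle+w(x-\hat x)\ge\delta$. If there is none, play $\hat x$.
4. If some $x\in S$ has $w(x)>\eta\delta$, play such an action, preferring a challenger, and feed the main estimator.
5. Otherwise play a maximizer of $\langle x,\hat\theta\rangle$ over $S$.

*Negligible costs.* From now on we charge only clean rounds. By Lemma 2(a), each of the two estimators has at most $20\eta^3L$ epochs once $L$ is large. The pilot's feeds cost $O_\eta(Lh_0/\delta)=o(LH/\delta)$.

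If the main estimator is valid, rules 3 and 5 incur regret below $\delta$. Their expected contribution is therefore at most $T(\delta/\eta)Le^{-H}=o(LH/\delta)$.

The main estimator's feeds always cost $O_\eta(LH/\delta)$. Consider the event that the pilot is valid and $\|\hat\theta-\theta\|_V\le2\eta\rho$ at all times. Since $\log L\ll h_0\ll H$, Lemma 2(b) with $u=h_0$ shows that this event has probability $1-o(1)$. It suffices to bound the cost of the main feeds on this event.

*Challengers have large width.* On this event $\hat x$ has regret at most $2\eta\delta$, so rule 2 is not charged. A challenger $X$ with regret $D$ satisfies
$$(1+2\eta)\,w(X-\hat x)\ge\delta+D-2\eta\delta.$$
Since $w(\hat x)\le\eta\delta$, it follows that
$$w(X)\ge(1-5\eta)(\delta+D)>\eta\delta.\tag{8}$$
Thus rule 4 always plays a challenger. It remains to sum $D$ over the played challengers with $D\ge\delta$.

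*The potential.* Define
$$\Phi=\log\det V-\log\frac{\|\theta\|_V^2}{\|\theta\|^2}.$$
By Cauchy–Schwarz, no feed decreases $\Phi$. A restart decreases it by $2(n-1)\log(1/\eta)$. Initially $\Phi=(n-1)\log\lambda$, and after $N$ feeds
$$\Phi\le(n-1)\log\lambda_{\max}(V)\le(n-1)\log(\lambda+N).$$
Lemma 2(a) gives $\log(1+N/\lambda)\le(2+o(1))L$. So the total increase of $\Phi$ over all feeds is at most
$$(2+O(\eta))(n-1)L.\tag{9}$$
We split the challengers into two cases. In both we use $|\langle\hat x,\theta\rangle|\le\eta\delta\|\theta\|_V/\rho$.

*Case (a): $\|\theta\|_V\ge\rho/(4\eta)$.* By (8),
$$\frac{|\langle X,\theta\rangle|}{\|\theta\|_V}\le\frac{\eta\delta+4\eta D}{\rho}\le5\eta\|X\|_{V^{-1}}.$$
With $v=\min\{1,\|X\|_{V^{-1}}^2\}$, the potential grows by at least $\log\frac{1+v}{1+25\eta^2v}$. This expression is increasing in $v$. By (8) and $(\delta+D)^2\ge4\delta D$, we have $v\ge(1-5\eta)^2\,4\delta D/\rho^2$, and this lower bound tends to zero.

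So $\Phi$ grows by at least $(1-O(\eta))\,4\delta D/\rho^2$. Since $\rho^2=(2+O(\eta))H$, (9) bounds the total cost of this case by $(1+O(\eta))(n-1)LH/\delta$.

*Case (b): $\|\theta\|_V<\rho/(4\eta)$.* Here
$$\langle X,\theta\rangle\le\delta/4+2\eta\delta-D\le-D/2.$$
If the feed has weight $\alpha=1$, it increases $\|\theta\|_V^2$ by at least $\delta D/4$. This norm does not decrease within an epoch, so such feeds cost at most $\rho^2/(4\eta^2\delta)+\delta/\eta$ per epoch.

A feed with $\alpha<1$ doubles $\det V$, so there are at most $2K+1$ of those per epoch. Multiplying by $20\eta^3L$ epochs, the total cost of this case is $O(\eta)LH/\delta$.

Adding the contributions and letting $\eta\to0$ proves the upper bound. ∎

## 6 Lower bounds: necessity of the second logarithm

**Theorem 4.** Let $kd\ge2$, $\delta\le1/72$ and $T\delta^2\ge C(kdL)^3$. For every policy there is a $\delta$-gapped problem, with standard Gaussian noise and action sets fixed in advance, on which
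$$\operatorname{Regret}\ge c\,\frac{kdL(d+H)}{\delta}.$$

In this range $\log(e+kT\delta^2)\le2H$, so Theorem 1 and (2) give a matching upper bound. The proof has two steps.

1. We force a test of confidence $H$ at each of about $L$ scales, in each coordinate but one.
2. We force the identification of one of $e^{cd}$ codewords at each scale, in each group.

In both constructions, unused rounds offer only the zero action.

### 6.1 A test at every scale

Let $e_0,\dots,e_{kd-1}$ be the standard basis and let $\delta\le1/72$. Fix $b\in\{1,2\}$, $\gamma>1$, and positive integers $I\le kd-1$ and $J\le\lceil\log_\gamma(1/(6\delta))\rceil$. Put
$$m=IJ,\qquad a_j=6\delta\gamma^{j-1}\le1.$$
Form $m$ blocks of $B=\lfloor T/m\rfloor$ rounds, indexed lexicographically by $(i,j)\in[I]\times[J]$. Block $(i,j)$ offers the *safe* action $2b\delta e_0$ and the *risky* action $a_je_i$. The candidate parameters are
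$$\theta^0=\tfrac12e_0,\qquad\theta^{ij}=\tfrac12e_0+\frac{(b+1)\delta}{a_j}\,e_i.$$
All have norm at most one. The safe action always has mean $b\delta$. The risky action of block $(i,j)$ has mean $0$ under $\theta^0$ and mean $(b+1)\delta$ under $\theta^{ij}$.

**Proposition 1.** Let $H\ge1$. For any policy, the maximum $R$ of $\operatorname{Regret}_\delta$ over these problems satisfies
$$R\ge\frac{2b(1-\gamma^{-2})}{(b+1)^2}\cdot\frac m\delta\,\big(H-\log(16m^2H)\big).$$

*Proof.* The claim is trivial if $T<m$ or $R\ge mH/\delta$, so assume otherwise. Let $N_{ij}$ count the risky plays in block $(i,j)$. Let $\mathrm{KL}_{ij}$ be the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})$ between the laws, under $\theta^0$ and $\theta^{ij}$, of the history *up to the end of that block*. By the chain rule,
$$\mathrm{KL}_{ij}=\frac{(b+1)^2\delta^2}{2}\sum_{j'\le j}\gamma^{-2(j-j')}\,\mathbb E_0N_{ij'}.$$
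Under $\theta^0$ each risky play costs $b\delta$. Therefore
$$\sum_{i,j}\mathrm{KL}_{ij}\le\frac{(b+1)^2\delta}{2b(1-\gamma^{-2})}\,R.\tag{10}$$
Both $\mathbb P_0(N_{ij}\ge B/2)$ and $\mathbb P_{ij}(N_{ij}<B/2)$ are at most $2R/(B\delta)$. By Lemma 5(a) and $B\ge T/(2m)$,
$$\mathrm{KL}_{ij}\ge\log\frac{B\delta}{8R}\ge H-\log(16m^2H).$$
Substituting in (10) proves the claim. ∎

Earlier actions are too short to settle the current test, and later actions arrive too late. The policy therefore pays for confidence again at each scale.

*Lower bound in Theorem 3.* Take $b=1$ and the largest allowed $I$ and $J$. Then $\log(16m^2H)=o(H)$, so
$$\mathcal R(\delta,T)\ge(1-o(1))\,\frac{1-\gamma^{-2}}{2\log\gamma}\cdot\frac{(kd-1)LH}{\delta}.$$
Let $\gamma\downarrow1$. ∎

*First step for Theorem 4.* Take $b=2$, $\gamma=3$ and the largest allowed $I$ and $J$. Under every candidate parameter and in every block, the risky mean is at most $\delta$ or at least $3\delta$. The safe mean is $2\delta$, so all these problems are $\delta$-gapped.

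We have $ckdL\le m\le kdL$. The assumption on $T$ then gives $H-\log(16m^2H)\ge H/6$. Hence one of the problems has
$$\operatorname{Regret}\ge c\,kdLH/\delta.\tag{11}$$

### 6.2 A codeword at every scale

If $d<24$, (11) already proves Theorem 4. Assume $d\ge24$. We nest copies of a packing construction. The single-scale argument, based on a Gaussian mixture, appears in [QO26].

By Lemma 5(c) there is a set $\mathcal V$ of normalized sign vectors in $\mathbb R^{d-1}$, with pairwise inner products at most $1/2$, such that $\log|\mathcal V|\ge(d-1)/8\ge4\log2$. Put
$$J=\Big\lfloor\log_9\frac1{8\delta}\Big\rfloor,\qquad B=\Big\lfloor\frac{(\log|\mathcal V|)^2}{272\,\delta^2}\Big\rfloor.$$
Then $cL\le J\le L$ and $cd^2/\delta^2\le B\le d^2/\delta^2$. In particular $kJB\le T$.

For $i\in[k]$ and $j\in[J]$, draw $v_{ij}$ independently and uniformly from $\mathcal V$. Set
$$\mu_{ij}=\sum_{l<j}9^{-l}v_{il},\qquad\theta_{(i)}=\big(\tfrac12,\ \mu_{i,J+1}\big).$$
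Form blocks of $B$ rounds in lexicographic order. Block $(i,j)$ offers, in group $i$, the actions
$$4\delta\,9^j\big(-2\langle v,\mu_{ij}\rangle,\ v\big),\qquad v\in\mathcal V.$$
The norm constraints hold because $\|\mu_{ij}\|\le1/8$ and $4\delta9^j\le1/2$. The action indexed by $v$ has mean
$$4\delta\Big\langle v,\ v_{ij}+\sum_{l>j}9^{j-l}v_{il}\Big\rangle.$$
The last sum has norm at most $1/8$. So the action indexed by $v_{ij}$ beats every other action by at least $4\delta(\frac12-\frac14)=\delta$, and the problem is $\delta$-gapped.

Fix a round of block $(i,j)$ and condition on all codewords other than $v_{ij}$. The action sets shown so far do not depend on $v_{ij}$. After subtracting known terms, each past reward has the form $\langle\phi_t,v_{ij}\rangle+\varepsilon_t$. Here $\|\phi_t\|=4\delta9^{j'-j}$ in block $(i,j')$ for $j'\le j$, and $\phi_t=0$ in the other groups. Thus
$$\sum_t\|\phi_t\|^2\le17B\delta^2.$$

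By Lemma 6, the history carries at most $\delta\sqrt{17B}\le\frac14\log|\mathcal V|$ nats of information about $v_{ij}$. By Lemma 5(b), the policy plays the optimal action with probability at most $1/2$. Averaged over the codewords, the regret is at least
$$kJB\delta/2\ge c\,kd^2L/\delta.$$
Some fixed choice of codewords attains this bound. Together with (11), this proves Theorem 4. ∎

### 6.3 Stochastic versus adversarial action sets

**Corollary 1.** Fix $k,d$ with $kd\ge2$, fix $\beta\in(0,1/2)$, and let $\delta=T^{-\beta}$. As $T\to\infty$, the minimax regret over $\delta$-gapped problems is $\Theta(\log^2T/\delta)$ for adversarial action sets and $\Theta(\log T/\delta)$ for stochastic action sets. The constants depend on $k,d,\beta$.

*Proof.* The adversarial rate follows from Theorems 1 and 4. The stochastic upper bound is Theorem 2. For the stochastic lower bound, apply Proposition 1 with $b=2$, $\gamma=3$ and $I=J=1$. The action set is then constant, and hence i.i.d. ∎

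## A Auxiliary lemmas

**Lemma 3** ([AYPS11, Theorem 1]). Let $\phi_t$ be predictable vectors and let $\varepsilon_t$ be conditionally centered and 1-sub-Gaussian. Let $V_t=V_0+\sum_{j\le t}\phi_j\phi_j^\top$ with a fixed $V_0\succ0$. With probability at least $1-e^{-u}$, for all $t$,
$$\Big\|\sum_{j\le t}\phi_j\varepsilon_j\Big\|_{V_t^{-1}}^2\le\log\frac{\det V_t}{\det V_0}+2u.$$

**Lemma 4.** Consider fixed-design ridge regression in $\mathbb R^d$ with $V=I+\sum XX^\top$, $\|\theta\|\le1$, and independent centered 1-sub-Gaussian noise. Then $\mathbb E\exp(\|\hat\theta-\theta\|_V^2/8)\le e^d$.

*Proof.* We have $\|\hat\theta-\theta\|_V\le1+\|\xi\|$, where $\xi=V^{-1/2}\sum X\varepsilon$ satisfies $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$. Averaging over $u\sim\mathcal N(0,I/2)$ gives $\mathbb Ee^{\|\xi\|^2/4}\le2^{d/2}$. The claim follows from $e^{1/4}2^{d/2}\le e^d$. ∎

**Lemma 5** (Standard facts; see [Tsy09, Chapter 2]).

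(a) *Bretagnolle–Huber.* For any event $A$, $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

(b) *Fano.* If $v$ is uniform on $M\ge2$ points, a guess based on $Y$ is correct with probability at most $(I(v;Y)+\log2)/\log M$.

(c) *Gilbert–Varshamov.* The cube $\{\pm1\}^p$ contains at least $e^{p/8}$ points with pairwise inner products at most $p/2$. This form follows by greedy selection, since Hoeffding's inequality shows that each point excludes at most an $e^{-p/8}$ fraction of the cube.

**Lemma 6** (A consequence of the mixture bound of [KN04]). Let $v$ be a random unit vector. Suppose a policy observes $y_t=\langle\phi_t,v\rangle+\varepsilon_t$ with standard Gaussian noise, where the $\phi_t$ are chosen from past observations and independent randomness. If $\sum_t\|\phi_t\|^2\le A$ always, then the mutual information between $v$ and the history is at most $\sqrt A$.

*Proof.* Let $p_u$ be the density of the history under parameter $u$, and let $\bar p$ be its mixture over $u\sim\mathcal N(0,\sigma^2I)$. For each history, $\log p_u$ is quadratic in $u$ with Hessian $-G$, where $G=\sum_t\phi_t\phi_t^\top$. Gaussian integration gives
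$$\bar p=\det(I+\sigma^2G)^{-1/2}\max_u\,p_u\,e^{-\|u\|^2/(2\sigma^2)}.$$
Hence $\log(p_v/\bar p)\le1/(2\sigma^2)+\sigma^2A/2$, which equals $\sqrt A$ for $\sigma^2=A^{-1/2}$. The mutual information is at most $\mathbb E\log(p_v/\bar p)$. ∎

## References

[Aue02] P. Auer, *Using confidence bounds for exploitation-exploration trade-offs*, Journal of Machine Learning Research 3 (2002), 397–422.

[AYPS11] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, NeurIPS, 2011.

[DHK08] V. Dani, T. P. Hayes, and S. M. Kakade, *Stochastic linear optimization under bandit feedback*, COLT, 2008.

[FRSX21] D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu, *Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective*, COLT, 2021.

[HB20] N. Hamidi and M. Bayati, *A general framework to analyze stochastic linear bandit*, arXiv:2002.05152, version of February 2020.

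[HZG21] J. He, D. Zhou, and Q. Gu, *Uniform-PAC bounds for reinforcement learning with linear function approximation*, NeurIPS, 2021.

[KN04] S. M. Kakade and A. Y. Ng, *Online bounds for Bayesian algorithms*, NeurIPS, 2004.

[LR85] T. L. Lai and H. Robbins, *Asymptotically efficient adaptive allocation rules*, Advances in Applied Mathematics 6 (1985), 4–22.

[LS17] T. Lattimore and C. Szepesvári, *The end of optimism? An asymptotic analysis of finite-armed linear bandits*, AISTATS, 2017.

[LWZ19] Y. Li, Y. Wang, and Y. Zhou, *Nearly minimax-optimal regret for linearly parameterized bandits*, COLT, 2019.

[MM21] N. Merlis and S. Mannor, *Lenient regret for multi-armed bandits*, AAAI, 2021.

[PTR+21] M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric, and M. Pirotta, *Leveraging good representations in linear contextual bandits*, ICML, 2021.

[QO26] *Linear contextual bandits with quasi-optimism*, arXiv:2612.09742, 2026.

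[RVC19] Y. Russac, C. Vernade, and O. Cappé, *Weighted linear bandits for non-stationary environments*, NeurIPS, 2019.

[SZ22] Y. Song and M. Zhou, *Truncated LinUCB for stochastic linear bandits*, arXiv preprint, 2022.

[Tsy09] A. B. Tsybakov, *Introduction to nonparametric estimation*, Springer, 2009.

[ZHFG23] W. Zhang, J. He, Z. Fan, and Q. Gu, *On the interplay between misspecification and sub-optimality gap in linear contextual bandits*, ICML, 2023.
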